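\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Enc}{Enc}

\begin{document}

\begin{frontmatter}

\title{Demand-Only Approximation of Partial Path Interception and
Minimum Union: The Linear Ratio Is Optimal under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
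Partial path interception (PPI) seeks a cheapest vertex set separating
at least \(t\) terminals of a directed acyclic graph from a sink.
It contains minimum \(t\)-union, the problem of choosing \(t\) sets with
the smallest union.
Both problems have a trivial \(t\)-approximation, and Xu asked whether
ratio \(o(t)\) is possible for PPI.
We prove that, under the Exponential Time Hypothesis (ETH), neither
weighted PPI nor minimum \(t\)-union has an \(o(t)\)-approximation, even
in time \(f(t)|I|^{O(1)}\).
For small \(\varepsilon\), ratio \(\varepsilon t\) requires time
\(|I|^{\Omega(\varepsilon^{-1/15})}\) under ETH, while time
\(|I|^{O(1/\varepsilon)}\) suffices for ratio \(\lceil\varepsilon t\rceil\).
The previous lower bound excluded ratio \(o(\sqrt t)\) under an
average-case hypothesis.
Our proof is a deterministic reduction from 3SAT to uniform set systems.
A satisfiable formula yields \(t\) sets whose union exceeds the size of
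one set by a factor independent of \(t\).
For an unsatisfiable formula, any \(t\) sets are almost disjoint.
Unit costs change the answer: they allow a polynomial-time
\(O(t/\log t)\)-approximation on all DAGs.
At depth two, with unit costs and leaf out-degree at most a fixed
\(p\ge2\), ratio \(O(t^{1-1/p})\) is achievable and, under ETH, ratio
\(o(t^{1-1/p})\) is not.
\end{abstract}

\begin{keyword}
Partial path interception \sep minimum union \sep hardness of
approximation \sep parameterized complexity \sep lossless expansion
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In a derivation DAG, storing an intermediate result protects a query
against the loss of some of its premises.
\citet{xu} showed that, for conjunctive derivations and independent
erasures, the cheapest way to meet a reliability target is a cut problem.
One must delete a cheapest vertex set that separates a prescribed number
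\(t\) of terminals from a sink.
This is \emph{partial path interception} (PPI), and \(t\) is its
\emph{demand}.
Already at depth two it contains \emph{minimum \(t\)-union}, also known
as small set bipartite vertex expansion.

Separating the \(t\) cheapest terminals one at a time gives a
\(t\)-approximation.
This algorithm makes no attempt to use one deleted vertex for several
terminals, although such sharing is the reason to store intermediate
results.
\citet[Section~4.5, Question~4]{xu} asks whether a polynomial-time
algorithm can achieve a ratio \(\alpha(t)=o(t)\) that does not depend on
the number of terminals.
The lower bound given there excludes ratio \(o(\sqrt t)\) and assumes the
Strongish Planted Clique Hypothesis (SPCH).

\subsection{Problem and contributions}

We answer this question, negatively for general costs under the
Exponential Time Hypothesis (ETH) and positively for unit costs.
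Throughout, \(|I|\) is the input size and \(f\) is an arbitrary function.

\begin{enumerate}[leftmargin=6mm]
\item
\emph{The linear ratio is optimal.}
Under ETH, no \(f(t)|I|^{O(1)}\)-time algorithm approximates minimum
\(t\)-union, or weighted PPI at depth two, within \(o(t)\).
For small \(\varepsilon\) and \(t\ge1/\varepsilon\), the exponent of
\(|I|\) needed for ratio \(\varepsilon t\) is
\(\Omega(\varepsilon^{-1/15})\) under ETH and is at most
\(O(1/\varepsilon)\)
(Theorem~\ref{thm:main} and Proposition~\ref{prop:enum}).

\item
\emph{Collapse versus lossless expansion.}
The lower bound follows from an unconditional, deterministic reduction
(Theorem~\ref{thm:gap}).
For fixed \(d\), \(\eta\), and \(t\ge2d\), it turns a 3-CNF formula with
\(m\) clauses into a system of \(r\)-element sets in time \(2^{O(m/d)}\).
If the formula is satisfiable, some \(t\) sets have union at most \(Cr\).
Otherwise any \(t\) sets have union at least \((1-\eta)tr\).
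The constant \(C\) depends on \(d\) and \(\eta\) but not on \(t\).

\item
\emph{Unit costs.}
If every vertex other than the sink can be deleted at cost one, PPI has a
polynomial-time \(O(t/\log t)\)-approximation
(Theorem~\ref{thm:unit}).
If moreover the depth is two and leaves have out-degree at most a fixed
\(p\ge2\), ratio \(O(t^{1-1/p})\) is achievable, and ETH excludes
\(o(t^{1-1/p})\) (Theorem~\ref{thm:fanout}).
\end{enumerate}

The sets in the reduction are locally valid views of an encoded
assignment, and their elements are pieces of information common to
several views.
The difficulty is that views can overlap heavily without coming from one
assignment.
For example, \(k\) independent small changes to one view produce \(2^k\)
views with a small union.
We remove such families by prescribing hash values on the common pieces.
Each piece is shared by a constant fraction of the views, so the hash
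values of a true solution are few enough to enumerate, however large
\(t\) is.
A dimension count shows that every small surviving family satisfies one
inequality between its numbers of distinct large and small pieces.
We then prove that, for an unsatisfiable formula, this inequality forces
almost-disjointness.

\subsection{Related work}

\paragraph*{Minimum union and dense subgraphs}
For \(n\) input sets, \citet{cdkkr} gave an \(O(\sqrt n)\)-approximation
for minimum union.
\citet{cdm} gave ratio \(O(n^{1/4+\varepsilon})\) and a matching lower
bound under the Hypergraph Dense-vs-Random conjecture.
For PPI with \(n\) terminals, \citet{xu} obtained ratio
\(\min\{t,\widetilde O(\sqrt n)\}\).
Bounds in terms of \(t\) alone have come from densest subgraph.
Building on \citet{manurangsi}, \citet{cckl} excluded ratio \(k^{o(1)}\)
for densest \(k\)-subgraph in fixed-parameter time under Gap-ETH.
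The closest earlier result is that of \citet{mrs}.
Under SPCH they excluded ratio \(o(k)\) for densest \(k\)-subgraph,
\(2^{o(k)}\) for densest \(k\)-subhypergraph, and \(o(\sqrt t)\) for
smallest \(t\)-edge subgraph.
The last bound is the one that \citet{xu} transfers to PPI; see
\citet{lmt} for another recent application of their work.
It cannot be improved for sets of size two, because \(t\) distinct edges
span \(\Omega(\sqrt t)\) vertices.

\paragraph*{Sources of the techniques}
Taking partial assignments as the objects of a reduction, and decoding
from those that nearly agree, follows \citet{manurangsi} and \citet{dm}.
Lemma~\ref{lem:tests} adapts the protocol of \citet{aw}, with
algebraic-geometry codes to keep the rate constant as in
\citet{rubinstein}.
Encoding many coordinates in parallel by one linear map appears in
\citet{glrsw}.
The distribution of data among views in Section~\ref{sec:cube} is modeled
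on the coded-caching placement of \citet{man}.
Excluding small configurations by generic polynomials is a form of the
random algebraic method \citep{bukh}, which \citet{bkn} applied to
hardness of approximation.
The edge count in Theorem~\ref{thm:fanout} parallels the disperser
argument of \citet{mrs}.
The new ingredients are the hashing of subcubes at two densities and the
expansion law of Section~\ref{sec:expansion}.

\subsection{Organization}

Section~\ref{sec:prelim} gives definitions and standard tools.
Section~\ref{sec:views} encodes a formula by local views.
Section~\ref{sec:expansion} proves the expansion law, and
Section~\ref{sec:reduction} completes the reduction.
Section~\ref{sec:unit} treats unit costs.
Section~\ref{sec:discussion} summarizes the results and lists open
problems.

\section{Model and Preliminaries}
\label{sec:prelim}

\subsection{Partial Path Interception and Minimum Union}

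\begin{definition}[PPI, demand form]
An instance consists of a DAG \(G\), a sink \(q\), a set of terminals
other than \(q\) that all reach \(q\), nonnegative rational costs on
\(V(G)\setminus\{q\}\), and a demand \(t\ge1\) not exceeding the number of
terminals.
A set \(S\subseteq V(G)\setminus\{q\}\) \emph{separates} a terminal if it
meets every path from that terminal to \(q\); it may contain the terminal
itself.
The minimum cost of a set separating at least \(t\) terminals is \(\OPT\).
\end{definition}

The residual threshold \(N^*\) of \citet{xu} is the number of terminals
minus \(t\).
An instance has \emph{depth two} if its terminals, called \emph{leaves},
are exactly the sources, and every other vertex except \(q\) has only
leaves as in-neighbors and \(q\) as its only out-neighbor.

We use the incidence embedding of \citet[Section~4.4]{xu}.
Given a system of \(r\)-element sets, create a leaf of cost \(r\) for each
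set and a vertex of cost one for each element that occurs.
Add arcs from each set to its elements and from each element to \(q\).
A deleted leaf can be replaced by its out-neighbors at no extra cost.
Hence \(\OPT\) equals the minimum size of a union of \(t\) sets.

\begin{proposition}[Enumeration]
\label{prop:enum}
For every integer \(k\ge1\), PPI has a \(\lceil t/k\rceil\)-approximation
running in time \(|I|^{k+O(1)}\).
\end{proposition}

\begin{proof}
Suppose that \(t'>0\) more terminals must be separated.
For every set of \(\min\{k,t'\}\) unseparated terminals, compute a
cheapest separator by maximum flow, and add the cheapest one found.
At least \(t'\) unseparated terminals are separated by a fixed optimum, so
this step costs at most \(\OPT\).
There are at most \(\lceil t/k\rceil\) steps.
\end{proof}

By the sparsification lemma, ETH is equivalent to the following statement
\citep{ip,ipz}: there is a constant \(s>0\) such that no deterministic
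algorithm decides 3SAT on formulas with \(m\) clauses in time
\(O(2^{sm})\).
Our lower bounds concern deterministic algorithms.
The same proofs exclude bounded-error algorithms under randomized ETH.

\subsection{Random Subsets}

Write \([t]:=\{1,\ldots,t\}\).
Let \(\mu_\beta\) be the distribution of a subset of \([t]\) that contains
each element independently with probability \(\beta\).
An event \(\mathcal U\) is \emph{increasing} if it is closed under
supersets.
The union of \(k\) independent samples from \(\mu_\beta\) has distribution
\(\mu_{\beta'}\) with \(\beta'\le k\beta\).
It lies outside an increasing event only if all \(k\) samples do.
This gives the standard inequality \citep[cf.][]{bt}
\begin{equation}
  1-\mu_\gamma(\mathcal U)\le\bigl(1-\mu_\beta(\mathcal U)\bigr)^k
  \qquad(\mathcal U\text{ increasing},\ k\beta\le\gamma\le1).
  \label{eq:bt}
\end{equation}
We also use the inequality of \citet{harris}: if \(\mathcal U\) is
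increasing and \(\psi\) is a nonincreasing function of the subset, then,
under \(\mu_\beta\),
\begin{equation}
  \E[\mathbf 1_{\mathcal U}\,\psi]\le\mu_\beta(\mathcal U)\,\E[\psi].
  \label{eq:harris}
\end{equation}

\subsection{Algebraic Tools}
\label{sec:algebra}

Let \(\F\) be the field with \(2^{10}\) elements and \(\Fbar\) its
algebraic closure.
There are function fields over \(\F\) of arbitrarily large genus \(g\)
with at least \(30g\) rational places, since the ratio of these two
quantities tends to \(31\) in the tower of \citet{gs}.
By the Riemann--Roch theorem, the space of functions associated with a
divisor of degree \(n\ge2g-1\) has dimension \(n+1-g\)
\citep{stichtenoth}.

Over \(\Fbar\), projections of constructible sets are constructible.
The dimension of a constructible set is at most the dimension of its
projection plus the largest dimension of a fiber.
We use these facts in the following form.

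\begin{lemma}[Generic avoidance]
\label{lem:generic}
Let \(\mathcal C\) be a constructible set and \(\mathcal H\) an affine
space over \(\Fbar\).
Let \(\mathcal J\subseteq\mathcal C\times\mathcal H\) be constructible.
If the fiber of \(\mathcal J\) over each point of \(\mathcal C\) has
codimension greater than \(\dim\mathcal C\) in \(\mathcal H\), then the
projection of \(\mathcal J\) to \(\mathcal H\) lies in a proper
subvariety.
\end{lemma}

\begin{proof}
We have \(\dim\mathcal J<\dim\mathcal H\), and neither projection nor
closure increases dimension.
\end{proof}

Finitely many proper subvarieties do not cover \(\mathcal H\), and the
coordinates of any point of \(\mathcal H\) lie in a finite extension of
\(\F\).
Finally, a multivariate polynomial of degree at most \(T\) can take
arbitrary values at any \(T\) distinct points.
Prescribing these values therefore imposes independent affine conditions
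on its coefficients.

\section{Local Views of an Assignment}
\label{sec:views}

Fix integers \(d\ge2\) and \(t\ge2d\).
We construct \(t\) views, each described by \(O(m/d)\) bits, such that any
\(2d\) nearly consistent valid views certify satisfiability.
Finite objects that depend only on the fixed parameters are built into the
reduction.

\subsection{Linear Tests}

\begin{lemma}[Constant-rate linear tests]
\label{lem:tests}
For every positive integer \(b_0\) there are positive integers \(R,R'\),
depending only on \(d,t,b_0\), such that \(b:=R+dR'\) is a multiple of
\(b_0\) and the following holds.
Let \(\varphi\) be a 3-CNF formula with \(m\) clauses, where \(m\) is
sufficiently large, and let \(\ell\) be an integer with \(b\ell\ge300m\).
In time polynomial in \(m+\ell\), one can construct matrices
\(L_1,\ldots,L_t\in\F^{R'\times R}\) and polynomial-time predicates
\(\Pi_1,\ldots,\Pi_t\) on \(\F^{R'\times\ell}\) such that:
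\begin{enumerate}[label=\textup{(\roman*)}]
\item if \(\varphi\) is satisfiable, some \(W\in\F^{R\times\ell}\)
satisfies \(\Pi_j(L_jW)\) for all \(j\);
\item if some \(W\in\F^{R\times\ell}\) satisfies \(\Pi_j(L_jW)\) for
\(2d\) values of \(j\), then \(\varphi\) is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a function field of genus \(g\ge d^t\) with at least \(30g\) rational
places.
Among them choose a place \(O_\infty\), \emph{special} places
\(S_1,\ldots,S_g\), and \(n_0\) \emph{ordinary} places, all distinct,
where \(n_0\in[24g,25g]\) is a multiple of \(d^t\).
Label the ordinary places by strings in \(\{0,\ldots,d-1\}^t\), using each
string equally often.
Let \(\mathcal O_j\) consist of the \(n_0/d\) places whose label has
\(j\)th coordinate zero.
Any \(2d\) of the sets \(\mathcal O_j\) cover at least
\((1-e^{-2})n_0>18g\) places.

Let \(\mathcal R_n\) be the space of functions with a pole of order at
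most \(n\) at \(O_\infty\) and no other pole.
A nonzero member has at most \(n\) zeros.
By Riemann--Roch, \(\mathcal R_{3g}\) has dimension \(2g+1\), and its
subspace vanishing at the special places has dimension \(g+1\).
So there is a linear map \(\mathcal I:\F^g\to\mathcal R_{3g}\) with
\(\mathcal I(y)(S_\sigma)=y_\sigma\) for all \(\sigma\).
The subspace \(\mathcal Z\subseteq\mathcal R_{18g}\) vanishing at the
special places has dimension \(16g+1\le17g\).

Let \(\omega\ge2^g\) be a multiple of \(b_0\), and put
\(R:=19g\omega\) and \(R':=3\omega n_0/d\).
Then \(b=(19g+3n_0)\omega\le94g\omega\) is a multiple of \(b_0\).

\smallskip\noindent\emph{The witness.}
Repeating literals and clauses if necessary, divide \(\varphi\) into \(g\)
groups of \(m':=\lceil m/g\rceil\) clauses with three literals each.
Since \(g\omega\ell\ge300m/94\), we have \(3m'\le\omega\ell\) for large
\(m\).
The \emph{type} of a variable is the set of groups in which it occurs.
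Cut the variables of each type into \emph{words} of length \(\ell\),
padding the last word.
A group uses at most \(\omega+2^g\le2\omega\) words; list them in a fixed
order.
There are at most \(2g\omega\) words in total.

Assign one row of \(W\) to each word, so that each variable has exactly
one entry in \(W\).
For \(\alpha\in[2\omega]\) and \(i\in[\ell]\), let
\(f_{\alpha,i}:=\mathcal I(y)\), where \(y_\sigma\) is entry \(i\) of the
\(\alpha\)th word of group \(\sigma\), or zero if there is no such word.
Use the last \(17g\omega\) rows to store, in each column, the coordinates
of \(\omega\) members of \(\mathcal Z\) in a fixed basis.
Name \(m'\) of these \(\omega\ell\) functions \(z_1,\ldots,z_{m'}\).
Each column of \(W\) thus determines \(3\omega\) functions, by a linear
map that is the same for all columns.
Let \(L_j\) output their values on \(\mathcal O_j\).

\smallskip\noindent\emph{The tests.}
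For \(k\in[m']\) and \(h\in\{1,2,3\}\), consider literal \(h\) of clause
\(k\) in each group.
Using \(\mathcal I\), choose \(c_{k,h,\alpha,i}\in\mathcal R_{3g}\) whose
value at \(S_\sigma\) is one if this literal of group \(\sigma\) uses
entry \(i\) of the \(\alpha\)th word, and zero otherwise.
Likewise, choose \(\chi_{k,h}\in\mathcal R_{3g}\) whose value at
\(S_\sigma\) is one for a positive literal and zero for a negative one.
Put
\[
  \Psi_k:=\prod_{h=1}^3
  \Bigl(\sum_{\alpha,i}c_{k,h,\alpha,i}f_{\alpha,i}-\chi_{k,h}\Bigr)
  \in\mathcal R_{18g}.
\]
The predicate \(\Pi_j\) checks that \(\Psi_k=z_k\) on \(\mathcal O_j\) for
every \(k\).
This check uses only the entries of \(L_jW\).

For (i), enter a satisfying assignment as zeros and ones.
Each \(\Psi_k\) then vanishes at the special places, and we may take
\(z_k:=\Psi_k\).
For (ii), each \(\Psi_k-z_k\) has more than \(18g\) zeros, so
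\(\Psi_k=z_k\in\mathcal Z\).
Thus every clause has a positive literal whose entry is one or a negative
literal whose entry is zero.
Making a variable true exactly when its entry is one satisfies
\(\varphi\).
\end{proof}

\subsection{Views on a Cube}
\label{sec:cube}

Let \(\Omega:=\{0,\ldots,d-1\}^t\).
For a position \(a\in\Omega\) and a \emph{pattern} \(w\subseteq[t]\), put
\[
  Z(a):=\{j:a_j=0\},
  \qquad
  A_w:=\{a\in\Omega:w\subseteq Z(a)\},
  \qquad
  A_j:=A_{\{j\}}.
\]
Larger patterns give smaller subcubes.
Write \(a[j\to x]\) for \(a\) with its \(j\)th coordinate replaced by
\(x\).

\begin{definition}[Local assignments and symbols]
\label{def:local}
Let \(\K\) be an extension field of \(\F\).
A \emph{local assignment} over \(\K\) is a triple \(u=(j,X,P)\) consisting
of a \emph{view} \(j=j(u)\in[t]\), a \emph{cache} \(X:A_j\to\K^R\), and a
\emph{file} \(P:\Omega\to\K^{R'}\), with \(P(a)=L_jX(a)\) for
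\(a\in A_j\).
Its \emph{symbol} at \(a\in A_j\) is
\[
  u(a):=\Bigl(X(a),\,(Y_{i,x})_{i\in Z(a),\,0\le x<d}\Bigr),
  \qquad
  Y_{i,x}:=
  \begin{cases}
    P(a[j\to x]), & i=j,\\
    L_iX(a[i\to x]), & i\ne j.
  \end{cases}
\]
For \(w\ni j\), the \emph{piece} \(u|_w\) is the list of symbols
\((u(a))_{a\in A_w}\).
\end{definition}

The second case is well defined because \(a[i\to x]\in A_j\) for
\(i\ne j\).
A symbol thus contains entries of the view's own file, and also the
entries that its cache predicts for other files.
The format of a piece depends only on \(w\), so pieces of different views
can be compared.

Call \(X(a)\) and \((Y_{j,x})_{0\le x<d}\) the \emph{own entries} of \(u\)
at \(a\).
They comprise \(b\) field elements, and the own entries at all
\(a\in A_j\) determine \(u\).
The local assignments with view \(j\) therefore form a vector space of
dimension at most
\[
  D:=b\,d^{t-1}.
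\]
A table \(X:\Omega\to\K^R\) induces the local assignments
\(u_j^X:=(j,X|_{A_j},L_j\circ X)\).
The piece \(u_j^X|_w\) is the same for all \(j\in w\).

Now suppose that \(\K\) is finite and \(|\K|\ge d^t\).
Put \(\kappa:=\lceil d^t/2\rceil\) and \(\ell:=\kappa\,[\K:\F]\), and
assume \(b\ell\ge300m\), so that Lemma~\ref{lem:tests} applies.
Identify \(\Omega\) with a subset of \(\K\).
Fix an \(\F\)-linear bijection from \(\F^\ell\) to the polynomials over
\(\K\) of degree less than \(\kappa\).
Applying it to each row of a matrix and evaluating on \(\Omega\) gives a
Reed--Solomon encoding \(\Enc\), which commutes with left multiplication
by matrices over \(\F\).

A local assignment \((j,X,P)\) is \emph{valid} if \(P=\Enc(M)\) for a
matrix \(M\) satisfying \(\Pi_j\).
Two local assignments with distinct views \(i,j\) are \emph{close} if
their symbols differ on at most a fraction
\[
  \delta:=\frac1{16d}
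\]
of \(A_{\{i,j\}}\).

\begin{lemma}[Decoding from close views]
\label{lem:decode}
If \(\varphi\) is satisfiable, there is a table \(X\) for which
\(u_1^X,\ldots,u_t^X\) are valid.
If there are \(2d\) pairwise close valid local assignments with distinct
views, then \(\varphi\) is satisfiable.
\end{lemma}

\begin{proof}
For the first claim take \(X:=\Enc(W)\), with \(W\) from
Lemma~\ref{lem:tests}(i).

For the second, let the assignments be \(u_j=(j,X_j,P_j)\) for \(j\in J\),
where \(P_j=\Enc(M_j)\).
Call \(a\in\Omega\) \emph{bad} if it lies in no \(A_i\) with \(i\in J\),
or if there are distinct \(i,j\in J\) such that \(a\in A_i\) and
\(u_i,u_j\) differ at \(a[j\to0]\).
The first condition holds for a fraction \((1-1/d)^{2d}<1/4\) of
\(\Omega\).
The second holds for at most \(d\cdot\delta d^{t-2}\) positions per
ordered pair, hence for a fraction at most \(4d^2\delta/d=1/4\).
So at least \(\kappa\) positions are not bad.

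Let \(a\) be such a position, and choose \(i\in J\) with \(a\in A_i\).
For \(j\in J\setminus\{i\}\), comparing the entries \(Y_{j,a_j}\) of
\(u_i\) and \(u_j\) at \(a[j\to0]\) gives \(P_j(a)=L_jX_i(a)\).
The same equation holds for \(j=i\) by definition.

Let \(L_J\) and \(M_J\) be obtained by stacking the \(L_j\) and the
\(M_j\) for \(j\in J\).
Let \(N\) be a matrix over \(\F\) whose kernel is the column space of
\(L_J\).
We have shown that \(\Enc(NM_J)=N\Enc(M_J)\) vanishes at \(\kappa\)
positions.
Hence \(NM_J=0\), so \(M_J=L_JW\) for some \(W\in\F^{R\times\ell}\).
Lemma~\ref{lem:tests}(ii) applies.
\end{proof}

\section{The Expansion Law}
\label{sec:expansion}

Write \(u\sim_wv\) if \(j(u),j(v)\in w\) and \(u|_w=v|_w\).
This relation is monotone:
\begin{equation}
  u\sim_wv\ \text{ and }\ w\subseteq w'
  \quad\Longrightarrow\quad u\sim_{w'}v.
  \label{eq:mono}
\end{equation}
For a finite set \(F\) of local assignments, \(\sim_w\) partitions the
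members whose view lies in \(w\) into \emph{classes at \(w\)}.
Let \(\nu_F(w)\) be the number of these classes, and define
\[
  U_\beta(F):=\E_{w\sim\mu_\beta}\,\nu_F(w).
\]
For nonempty \(F\) we have \(\beta\le U_\beta(F)\le\beta|F|\).
In the reduction, \(U_{\beta_0}(F)\) will be the normalized size of a
union, for a suitable density \(\beta_0\).

Fix \(\eta\in(0,1/2]\) and define
\begin{equation}
\begin{gathered}
  \gamma:=\frac1d,\qquad
  B:=24d^2,\qquad
  k_1:=\lceil B\ln(1/\delta)\rceil,\qquad
  \rho:=\frac\gamma{k_1},\\
  \beta_1:=\gamma\rho,\qquad
  \Lambda:=\frac B\rho,\qquad
  \delta_0:=\frac{\beta_1^2}4.
\end{gathered}
\label{eq:constants}
\end{equation}
Let \(k_0\) be the least positive integer with
\begin{equation}
  \exp(\eta\delta_0k_0/2)>24\,d\,k_0\,2^\Lambda,
  \label{eq:k0}
\end{equation}
and put \(C:=dk_0\) and \(\beta_0:=1/C\).
None of these constants depends on \(t\).
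We have \(\Lambda=O(d^5\log d)\) and \(1/\delta_0=O(d^8\log^2d)\).
For \(\eta=1/2\), this gives \(C=O(d^{14}\log^3d)=O(d^{15})\).

\begin{theorem}[Expansion law]
\label{thm:expansion}
Let \(T\) be a positive integer and \(\mathcal S\) a set of local
assignments with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item No \(2d\) members with distinct views are pairwise close.
\item Distinct members with the same view \(j\) differ on more than a
fraction \(\delta_0\) of \(A_j\).
\item Every nonempty \(F\subseteq\mathcal S\) with \(|F|\le T\) satisfies
\begin{equation}
  U_{\beta_0}(F)+U_{\beta_1}(F)\le3d\,U_\gamma(F).
  \label{eq:balance}
\end{equation}
\end{enumerate}
Then \(U_{\beta_0}(F)\ge(1-\eta)\beta_0|F|\) for every
\(F\subseteq\mathcal S\) with \(|F|\le T\).
\end{theorem}

Call a class \emph{rich} if its members have at least \(\Lambda\) distinct
views, and \emph{poor} otherwise.
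Write \(U_\gamma=U_\gamma^{\rm rich}+U_\gamma^{\rm poor}\) accordingly.
We show that a rich class splits into many classes at density
\(\beta_1\).
By \eqref{eq:balance}, poor classes must then account for at least half of
\(U_\gamma\).
We also show that poor classes are very rare in a minimal counterexample.

\begin{lemma}[Visibility of disagreement]
\label{lem:visible}
Suppose that \(j(u),j(v)\in w_0\) and that the symbols of \(u\) and \(v\)
differ on a fraction \(\theta\) of \(A_{w_0}\).
If \(k\) is a positive integer with \(k\beta\le\gamma\), then
\[
  \Pr_{z\sim\mu_\beta}\bigl[u\not\sim_{z\cup w_0}v\bigr]\ge\theta^{1/k}.
\]
\end{lemma}

\begin{proof}
For uniform \(a\in A_{w_0}\), the pattern \(Z(a)\) is distributed as
\(z\cup w_0\) with \(z\sim\mu_\gamma\).
Since \(a\in A_{Z(a)}\), the inequality \(u(a)\ne v(a)\) implies
\(u\not\sim_{Z(a)}v\).
The probability is therefore at least \(\theta\) at density \(\gamma\).
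Now apply \eqref{eq:bt} to the increasing event
\(\{z:u\sim_{z\cup w_0}v\}\).
\end{proof}

\begin{lemma}[Rich classes split]
\label{lem:split}
If a finite set \(F\) satisfies \textup{(a)}, then
\(U_{\beta_1}(F)\ge6d\,U_\gamma^{\rm rich}(F)\).
\end{lemma}

\begin{proof}
Fix a pattern \(w\), and form \(w'\subseteq w\) by keeping each element
independently with probability \(\rho\).
From a rich class at \(w\), choose \(\Lambda\) members with distinct
views.
In expectation, \(\rho\Lambda=B\) of them have their view in \(w'\).

Consider two chosen members \(u,v\), with views \(i,j\), that are not
close.
Lemma~\ref{lem:visible} gives
\[
  \Pr_{z\sim\mu_\rho}\bigl[u\sim_{z\cup\{i,j\}}v\bigr]
  \le1-\delta^{1/k_1}\le\frac{\ln(1/\delta)}{k_1}\le\frac1B.
\]
Conditional on \(i,j\in w'\), the set \(w'\) is distributed as
\((z\cap w)\cup\{i,j\}\).
By \eqref{eq:mono}, \(\Pr[u\sim_{w'}v]\le\rho^2/B\).
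The expected number of chosen pairs that are equivalent at \(w'\) but not
close is thus at most \(\Lambda^2\rho^2/(2B)=B/2\).

Discard the members whose view is outside \(w'\), and one member of each
such pair.
In expectation at least \(B/2\) members remain.
Remaining members in the same class at \(w'\) are pairwise close, so by
(a) there are fewer than \(2d\) of them.
Hence the rich class meets at least \(B/(4d)=6d\) classes at \(w'\) in
expectation.
By \eqref{eq:mono}, different classes at \(w\) meet different classes at
\(w'\).
Finally, if \(w\sim\mu_\gamma\), then \(w'\sim\mu_{\beta_1}\).
\end{proof}

For \(u\in F\) and \(z\subseteq[t]\), a \emph{companion of \(u\) under
\(z\)} is a member \(v\in F\setminus\{u\}\) with
\(v\sim_{z\cup\{j(u)\}}u\).

\begin{lemma}[Poor classes are rare]
\label{lem:merge}
Suppose that a finite nonempty set \(F\) satisfies \textup{(b)}, and that
each member has a companion under \(z\sim\mu_{\beta_0}\) with probability
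at least \(\eta\).
Then
\[
  U_\gamma^{\rm poor}(F)\le2^\Lambda\gamma|F|\exp(-\eta\delta_0k_0/2).
\]
\end{lemma}

\begin{proof}
For \(u\in F\) and \(w\subseteq[t]\), consider the class of \(u\) at
\(w\cup\{j(u)\}\).
Let \(\lambda_u(w)\) be its number of distinct views and \(n_u(w)\) its
number of members with view \(j(u)\).
By \eqref{eq:mono}, the potential
\[
  \psi_u(w):=\frac{2^{-\lambda_u(w)}}{n_u(w)}
\]
is nonincreasing in \(w\).
Let \(\Phi_k:=\max_u\E\,\psi_u(w)\), where \(w\) is a union of \(k\)
independent samples from \(\mu_{\beta_0}\).
Then \(\Phi_0\le1\).
We claim that
\begin{equation}
  \Phi_{k+1}\le(1-\eta\delta_0/2)\,\Phi_k\qquad(0\le k<k_0).
  \label{eq:decay}
\end{equation}

Let \(w\) be a union of \(k\) samples, so that \(w\sim\mu_\beta\) for some
\(\beta\le k_0\beta_0=\gamma\).
Fix \(u\), put \(j:=j(u)\), and condition on one further independent
sample \(z\).
In all cases \(\E\,\psi_u(w\cup z)\le\Phi_k\).
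Suppose that \(u\) has a companion \(v\) under \(z\).

\smallskip\noindent\emph{Case 1: \(j(v)=j\).}
The event \(\mathcal U:=\{w:u\sim_{w\cup\{j\}}v\}\) is increasing.
By (b) and Lemma~\ref{lem:visible}, its probability is at most
\(1-\delta_0\).
On \(\mathcal U\) we have \(\psi_u(w)=\psi_v(w)\).
Outside \(\mathcal U\), the classes of \(u\) and \(v\) at \(w\cup\{j\}\)
are disjoint, and both lie in the class of \(u\) at \(w\cup z\cup\{j\}\).
Since \(1/(x+y)\le(1/x+1/y)/4\) for \(x,y>0\), we obtain for every \(w\)
\[
  \psi_u(w\cup z)\le
  \frac{1+\mathbf 1_{\mathcal U}(w)}4\bigl(\psi_u(w)+\psi_v(w)\bigr).
\]
By \eqref{eq:harris}, the expectation is at most
\((1-\delta_0/2)\Phi_k\).

\smallskip\noindent\emph{Case 2: \(j(v)=i\ne j\).}
If \(i\notin w\), the class of \(u\) at \(w\cup\{j\}\) has no member with
view \(i\), and adding \(z\) brings in \(v\).
Hence
\[
  \psi_u(w\cup z)\le\frac{1+\mathbf 1\{i\in w\}}2\,\psi_u(w).
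\]
By \eqref{eq:harris}, the expectation is at most
\(\frac{1+\gamma}2\Phi_k\le\frac34\Phi_k\le(1-\delta_0/2)\Phi_k\).

\smallskip
A companion exists with probability at least \(\eta\), which proves
\eqref{eq:decay}.
By monotonicity,
\(\E_{w\sim\mu_\gamma}\psi_u(w)\le\Phi_{k_0}\le\exp(-\eta\delta_0k_0/2)\)
for every \(u\).

The members of a class at \(w\) with \(\lambda<\Lambda\) views have total
potential \(\lambda2^{-\lambda}\ge2^{-\Lambda}\).
The number of poor classes at \(w\) is therefore at most
\(2^\Lambda\sum_u\mathbf 1\{j(u)\in w\}\psi_u(w)\).
The value \(\psi_u(w)\) does not depend on whether \(j(u)\in w\), so
taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let \(F\) be an inclusion-minimal counterexample.
A single member has \(U_{\beta_0}=\beta_0\), so \(|F|\ge2\).
For each \(u\in F\), minimality gives
\[
  \beta_0\Pr_{z\sim\mu_{\beta_0}}[u\text{ has no companion under }z]
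  =U_{\beta_0}(F)-U_{\beta_0}(F\setminus\{u\})
  <(1-\eta)\beta_0.
\]
Thus Lemma~\ref{lem:merge} applies.
Minimality also gives
\[
  U_{\beta_0}(F)\ge U_{\beta_0}(F\setminus\{u\})
  \ge(1-\eta)\beta_0(|F|-1)\ge\frac{|F|}{4dk_0}.
\]
By Lemma~\ref{lem:split} and \eqref{eq:balance},
\(6d\,U_\gamma^{\rm rich}(F)\le3d\,U_\gamma(F)\), so
\(U_\gamma(F)\le2U_\gamma^{\rm poor}(F)\).
Using \eqref{eq:balance} again,
\[
  \frac{|F|}{4dk_0}\le U_{\beta_0}(F)\le6d\,U_\gamma^{\rm poor}(F)
  \le6\cdot2^\Lambda|F|\exp(-\eta\delta_0k_0/2).
\]
This contradicts \eqref{eq:k0}.
\end{proof}

\section{The Gap Reduction}
\label{sec:reduction}

For an unsatisfiable formula, property (a) follows from
Lemma~\ref{lem:decode}.
We now enforce (b) and (c) without losing the views of a satisfying
assignment.

\subsection{Hashing the Pieces}

Fix \(T\ge t\), and apply Lemma~\ref{lem:tests} with \(b_0\) a multiple of
the integer \((\beta_0\beta_1)^{-t}\).
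Then
\[
  h_w:=D\bigl(\mu_{\beta_0}(w)+\mu_{\beta_1}(w)\bigr)
\]
is an integer for every nonempty pattern \(w\), and \(\sum_wh_w\le2D\).
In this subsection the matrices \(L_1,\ldots,L_t\) are fixed, and local
assignments are taken over \(\Fbar\).

A \emph{hash} \(H=(H_w)_{w\ne\varnothing}\) consists of polynomial maps of
degree at most \(T\), where \(H_w\) sends a piece at \(w\) to a vector of
length \(h_w\).
The hashes form an affine space \(\mathcal H\).
A \emph{target} is a tuple \(\tau=(\tau_w)\) of vectors of these lengths.
A local assignment \(u\) \emph{meets} \((H,\tau)\) if
\(H_w(u|_w)=\tau_w\) for all \(w\ni j(u)\).

A \emph{near copy} of \(u\) is a local assignment \(v\ne u\) with the same
view \(j\) whose symbols differ from those of \(u\) on at most a fraction
\(\delta_0\) of \(A_j\).
We say that \(H\) \emph{isolates} \(u\) if no near copy \(v\) has
\(H_w(v|_w)=H_w(u|_w)\) for all \(w\ni j\).

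\begin{lemma}[Generic hashes]
\label{lem:hash}
Put \(n_H:=Rd^t+1\).
There are hashes \(H^1,\ldots,H^{n_H}\) such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for every \(i\) and \(\tau\), every nonempty set \(F\) of at most
\(T\) local assignments meeting \((H^i,\tau)\) satisfies
\eqref{eq:balance};
\item for every table \(X:\Omega\to\Fbar^R\), some \(H^i\) isolates all of
\(u_1^X,\ldots,u_t^X\).
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each requirement holds outside finitely many proper
subvarieties of \(\mathcal H^{n_H}\).

(i) The \emph{shape} of a tuple \(F\) of at most \(T\) distinct local
assignments consists of their views and of the relations \(\sim_w\) on its
indices.
There are finitely many shapes, and the shape determines each
\(U_\beta(F)\).
The tuples of a given shape form a constructible subset of the vector
space defined by the prescribed equalities of pieces.

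We first bound the dimension of this space.
For each position \(a\) and each class at \(Z(a)\), designate one member
and record its \(b\) own entries at \(a\).
All members of the class have the same symbol at \(a\).
The records therefore determine the caches of all members of \(F\).
They also determine the files.
Indeed, let \(v\) have view \(j\), let \(a\in A_j\), and let \(u\) be the
designated member of its class at \(Z(a)\).
The file entry of \(v\) at \(a[j\to x]\) is the entry \(Y_{j,x}\) of
\(u(a)\).
If \(j(u)=j\), this entry was recorded.
Otherwise it is computed from the cache of \(u\).
The recording map is thus linear and injective, and the dimension is at
most
\[
  b\sum_{a\in\Omega}\nu_F(Z(a))=b\,d^t\,U_\gamma(F)=dD\,U_\gamma(F).
\]
Since \(d\,U_\gamma(F)\ge1\), the pairs \((F,\tau)\) with \(F\) of this
shape form a set of dimension at most
\(dD\,U_\gamma(F)+2D\le3dD\,U_\gamma(F)\).

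For fixed \((F,\tau)\), the requirement that all members meet \((H,\tau)\)
prescribes \(H_w\) at \(\nu_F(w)\le T\) distinct points.
It imposes
\[
  \sum_wh_w\nu_F(w)=D\bigl(U_{\beta_0}(F)+U_{\beta_1}(F)\bigr)
\]
independent affine conditions on \(H\).
If the shape violates \eqref{eq:balance}, this number exceeds
\(3dD\,U_\gamma(F)\), and Lemma~\ref{lem:generic} applies.

(ii) Fix \(X\), a view \(j\), and a nonempty set \(E\subseteq A_j\) with
\(\theta:=|E|/|A_j|\le\delta_0\).
Consider the local assignments \(v\) with view \(j\) that differ from
\(u:=u_j^X\) exactly on \(E\).
They are determined by their own entries on \(E\), so they form a
constructible set of dimension at most \(b|E|=\theta D\).
Since \(2\beta_1\le\gamma\), Lemma~\ref{lem:visible} shows that, for each
such \(v\), equality of the hash values of \(u\) and \(v\) imposes
\[
  \sum_{w\ni j:\ u|_w\ne v|_w}h_w\ \ge\ D\beta_1\sqrt\theta
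  \ \ge\ 2\theta D\ >\ \theta D
\]
independent linear conditions on \(H\).
Here we used \(\sqrt\theta\le\beta_1/2\).

Call \(H\) \emph{bad for \(X\)} if it fails to isolate some \(u_j^X\).
By Lemma~\ref{lem:generic}, applied to each pair \((j,E)\), the hashes
that are bad for a fixed \(X\) have codimension at least one.
The set of bad pairs \((X,H)\) is a projection of a constructible set, so
it is constructible.
For fixed \(X\), the tuples in \(\mathcal H^{n_H}\) whose components are
all bad have codimension at least \(n_H\).
This exceeds the dimension \(Rd^t\) of the space of tables, and a second
application of Lemma~\ref{lem:generic} proves (ii).
\end{proof}

\subsection{The Set System}

\begin{theorem}[Collapse versus lossless expansion]
\label{thm:gap}
There is an absolute constant \(A\) with the following property.
For every integer \(d\ge2\) and every \(\eta\in(0,1/2]\) there is an
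integer \(C=C(d,\eta)\), with \(C(d,1/2)=O(d^{15})\), such that for all
fixed integers \(T\ge t\ge2d\) the following holds with \(r:=C^{t-1}\).
A deterministic algorithm running in time \(O(2^{Am/d})\) maps each 3-CNF
formula \(\varphi\) with a sufficiently large number \(m\) of clauses to a
system of distinct \(r\)-element sets such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if \(\varphi\) is satisfiable, some \(t\) sets have a union of size
at most \(Cr\);
\item otherwise, any \(k\le T\) sets have a union of size at least
\((1-\eta)kr\).
\end{enumerate}
The constant factor in the running time may depend on \(d,\eta,t,T\).
\end{theorem}

\begin{proof}
Take \(C\) from Section~\ref{sec:expansion}.
The dimensions \(R,R'\) do not depend on \(\varphi\), so there are only
finitely many possible tuples \((L_1,\ldots,L_t)\).
For each of them fix hashes as in Lemma~\ref{lem:hash}.
All their coefficients lie in one finite extension \(\F'\) of \(\F\).
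These data are built into the algorithm.

\smallskip\noindent\emph{Construction.}
Let \(\K\subseteq\Fbar\) be the smallest finite extension of \(\F'\) for
which \(\ell=\kappa[\K:\F]\) satisfies \(b\ell\ge300m\).
Then \(b\ell\le300m+O(1)\), and \(|\K|\ge d^t\) for large \(m\).
Compute the matrices and predicates of Lemma~\ref{lem:tests}.

For \(i\in[n_H]\) and each target \(\tau\) over \(\K\), let
\(\mathcal S_{i,\tau}\) consist of the valid local assignments over \(\K\)
that meet \((H^i,\tau)\) and have no near copy over \(\K\) meeting
\((H^i,\tau)\).
For \(u\in\mathcal S_{i,\tau}\), output the set
\[
  \bigl\{(i,\tau,y,u|_{Z(y)}):
    y\in\{0,\ldots,C-1\}^t,\ y_{j(u)}=0\bigr\},
\]
where \(Z(y):=\{j:y_j=0\}\).
It has \(r\) elements.
An element with \(Z(y)=\{j(u)\}\) determines \(i\), \(\tau\), and \(u\),
so the output sets are distinct.
For uniform \(y\), the pattern \(Z(y)\) has distribution
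\(\mu_{\beta_0}\).
The sets of a family \(F\subseteq\mathcal S_{i,\tau}\) therefore have a
union of size exactly
\begin{equation}
  C^t\,U_{\beta_0}(F).
  \label{eq:union}
\end{equation}

\smallskip\noindent\emph{Running time.}
Put \(Q:=|\K|^D\).
Since \(\kappa\ge d^t/2\),
\[
  \log_2Q=b\,d^{t-1}\cdot\frac{10\ell}\kappa
  \le\frac{20b\ell}d\le\frac{6000m}d+O(1).
\]
There are at most \(tQ\) local assignments and at most \(Q^2\) targets.
Constructing the field and performing all tests by enumeration takes time
polynomial in \(Q\) and \(m\), with an absolute exponent.

\smallskip\noindent\emph{Satisfiable formulas.}
Take \(X\) from Lemma~\ref{lem:decode} and \(H^i\) from
Lemma~\ref{lem:hash}(ii).
Put \(\tau_w:=H^i_w(u_j^X|_w)\), which does not depend on the choice of
\(j\in w\).
Then \(u_1^X,\ldots,u_t^X\) belong to \(\mathcal S_{i,\tau}\).
They form at most one class at each pattern, so \eqref{eq:union} is at
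most \(C^t=Cr\).

\smallskip\noindent\emph{Unsatisfiable formulas.}
Each \(\mathcal S_{i,\tau}\) satisfies (a) by Lemma~\ref{lem:decode}, (b)
by construction, and (c) by Lemma~\ref{lem:hash}(i).
For \(|F|\le T\), Theorem~\ref{thm:expansion} shows that \eqref{eq:union}
is at least \((1-\eta)r|F|\).
Sets belonging to different pairs \((i,\tau)\) are disjoint, so these
bounds add.
\end{proof}

\subsection{Optimality of the Linear Ratio}

\begin{theorem}[Demand-only hardness]
\label{thm:main}
Assume ETH.
The following hold for minimum \(t\)-union, and for PPI at depth two with
positive integer costs.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a constant \(c_0>0\) such that, for all sufficiently small
\(\varepsilon>0\) and every fixed demand \(t\ge1/\varepsilon\), no
algorithm running in time \(O\bigl(|I|^{c_0\varepsilon^{-1/15}}\bigr)\)
achieves ratio \(\varepsilon t\).
\item If \(\liminf_{t\to\infty}\alpha(t)/t=0\), then no
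\(f(t)|I|^{O(1)}\)-time algorithm achieves ratio \(\alpha(t)\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let \(A_1\) be a constant with \(C(d,1/2)\le A_1d^{15}\) for all
\(d\ge2\), and put \(d:=\lfloor(3A_1\varepsilon)^{-1/15}\rfloor\).
For small \(\varepsilon\) we have \(d\ge2\), \(t\ge2d\), and
\(\varepsilon C\le1/3\).
Apply Theorem~\ref{thm:gap} with \(\eta=1/2\) and \(T=t\).
If it produces fewer than \(t\) sets, the formula is unsatisfiable.
Otherwise run the approximation algorithm on the set system or on its
incidence embedding.

For a satisfiable formula, the returned cost is at most
\(\varepsilon t\cdot Cr\le tr/3\).
For an unsatisfiable formula, every solution costs at least \(tr/2\).
An algorithm with running time \(O(|I|^x)\), \(x\ge1\), therefore decides
3SAT in time \(O(2^{A'xm/d})\) for an absolute constant \(A'\).
This contradicts ETH if \(x\le sd/A'\), and
\(sd/A'=\Omega(\varepsilon^{-1/15})\).

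(ii) Choose \(\varepsilon\) so small that (i) applies and
\(c_0\varepsilon^{-1/15}\) exceeds the exponent of \(|I|\).
Then fix \(t\ge1/\varepsilon\) with \(\alpha(t)\le\varepsilon t\).
The factor \(f(t)\) is now a constant, and (i) gives a contradiction.
\end{proof}

\section{The Effect of Unit Costs}
\label{sec:unit}

In this section every vertex other than \(q\) costs one.
Deleting \(t\) terminals is then feasible at cost \(t\), which is a poor
solution only when \(\OPT\) is small.

\subsection{A Sublinear Ratio on General DAGs}

We use important separators \citep{marx,cll,chm}.
Let \(x,q\) be vertices of a digraph.
For an \(x\)--\(q\) vertex separator \(S\), which contains neither \(x\)
nor \(q\), let \(\mathrm{Reach}(S)\) be the set reachable from \(x\) after
deleting \(S\).
An inclusion-minimal separator is \emph{important} if no separator of at
most the same size has a strictly larger reachable set under inclusion.
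For every minimal separator \(S\) there is an important separator \(S'\)
with \(|S'|\le|S|\) and
\(\mathrm{Reach}(S)\subseteq\mathrm{Reach}(S')\).
There are at most \(4^k\) important separators of size at most \(k\), and
they can be listed in time \(4^k|I|^{O(1)}\).

\begin{theorem}[Unit-cost approximation]
\label{thm:unit}
For demands \(t\ge2\), unit-cost PPI has a deterministic polynomial-time
\(O(t/\log t)\)-approximation.
\end{theorem}

\begin{proof}
For each terminal \(u\), add an auxiliary source \(x_u\) with the single
arc \(x_u\to u\).
For each integer \(1\le k\le\frac12\log_2t\), list the important
\(x_u\)--\(q\) separators of size at most \(k\), over all \(u\).
Repeatedly add a listed set that by itself separates the largest number of
terminals not yet separated, until the demand is met.
Abandon this value of \(k\) if no progress is possible.
Return the best of these solutions and the deletion of \(t\) terminals.
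Since \(4^k\le t\), the running time is polynomial.

If \(\OPT>\frac12\log_2t\), deleting \(t\) terminals has ratio at most
\(2t/\log_2t\).
Otherwise consider the run with \(k=\OPT\), and let \(S^*\) be optimal.
When the remaining demand is \(t'\), at least \(t'\) unseparated terminals
are separated by \(S^*\).
Choose a minimal separator inside \(S^*\) for each of them.
One set \(S\) is chosen for at least \(t'/2^k\) terminals.
Let \(u\) be one of these, and let \(S'\) be an important
\(x_u\)--\(q\) separator with \(|S'|\le|S|\) and
\(\mathrm{Reach}(S)\subseteq\mathrm{Reach}(S')\).

By minimality, each vertex of \(S\) has an in-neighbor in
\(\mathrm{Reach}(S)\), so it lies in \(\mathrm{Reach}(S')\cup S'\).
Thus \(S'\) meets every path from \(S\) to \(q\), and it separates every
terminal that \(S\) separates.
Each round therefore multiplies the remaining demand by at most
\(1-2^{-k}\), at cost at most \(\OPT\).
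The ratio is at most \(2^k\ln t+1\le\sqrt t\,\ln t+1=O(t/\log t)\).
\end{proof}

\subsection{Bounded Leaf Out-Degree}

\begin{theorem}[The ratio for each out-degree]
\label{thm:fanout}
Fix an integer \(p\ge2\), and consider unit-cost PPI at depth two with
leaf out-degree at most \(p\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a polynomial-time \(2p\,t^{1-1/p}\)-approximation.
\item Under ETH, no \(f(t)|I|^{O(1)}\)-time algorithm achieves ratio
\(o(t^{1-1/p})\).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Group the leaves without an arc to \(q\) by their out-neighborhoods,
and make every other leaf a group of its own.
Each group can be separated at cost at most \(p\).
A solution of cost \(k\) separates leaves from at most
\(k+k^p\le2k^p\) groups.
Taking groups in order of decreasing size until the demand is met
therefore costs at most \(2p\,\OPT^p\).
Together with the deletion of \(t\) leaves, this gives ratio at most
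\(\min\{2p\,\OPT^{p-1},\,t/\OPT\}\le2p\,t^{1-1/p}\).

(ii) Fix \(d\ge2\) and \(k\ge\max\{2d,p+1\}\), and put
\(t:=\binom kp\).
Use the construction of Theorem~\ref{thm:gap} with \(k\) views,
\(\eta=1/4\), and \(T=t\), choosing \(b_0\) divisible also by \(C^{pk}\).
Put \(\Delta:=2(2C)^p\), which does not depend on \(k\).

\smallskip\noindent\emph{A second hash.}
For each \(p\)-tuple \(\mathbf w=(w_1,\ldots,w_p)\) of nonempty patterns,
let \(\Gamma_{\mathbf w}\) be a polynomial map of degree at most \(T^p\)
on \(p\)-tuples of pieces, with \(D\prod_h\mu_{\beta_0}(w_h)\) components.
A target \(\tau'\) for these maps has at most \(D\) coordinates.
Local assignments \(u_1,\ldots,u_p\) with strictly increasing views form a
\emph{\(\tau'\)-edge} if
\[
  \Gamma_{\mathbf w}(u_1|_{w_1},\ldots,u_p|_{w_p})=\tau'_{\mathbf w}
  \quad\text{whenever }j(u_h)\in w_h\text{ for all }h.
\]
Call \(F\) \emph{expanding} if
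\(U_{\beta_0}(F')\ge\frac34\beta_0|F'|\) for all \(F'\subseteq F\).
This depends only on the shape of \(F\).
We claim that \(\Gamma\) can be chosen so that, for every \(\tau'\), each
expanding \(F\) with \(|F|\le T\) spans at most \(\Delta|F|\)
\(\tau'\)-edges.

Let \(F\) be expanding and nonempty.
At any pattern \(w\), the number of singleton classes is at least
\(2\nu_F(w)\) minus the number of members whose view lies in \(w\).
Its expectation under \(\mu_{\beta_0}\) is thus at least
\(\beta_0|F|/2\).
So some member \(u\) forms a singleton class on a set \(\mathcal W_u\) of
patterns of measure at least \(\beta_0/2\).
Remove \(u\) and repeat.
The resulting sets \(\mathcal W_u\) satisfy \(u|_w\ne v|_w\) whenever
\(u\ne v\) and \(w\in\mathcal W_u\cap\mathcal W_v\).

For an edge \((u_1,\ldots,u_p)\), retain only the equations with
\(\mathbf w\in\prod_h\mathcal W_{u_h}\).
They comprise at least \(D(\beta_0/2)^p\) scalar conditions.
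For fixed \(\mathbf w\), the retained equations of different edges
prescribe \(\Gamma_{\mathbf w}\) at different points, so all retained
conditions are independent.
More than \(\Delta|F|\) edges thus impose more than \(2D|F|\) conditions.
The pairs \((F,\tau')\) of a given shape have dimension at most
\(D|F|+D\le2D|F|\).
Lemma~\ref{lem:generic}, applied to each shape and each edge set, proves
the claim.
Fix such a \(\Gamma\) for each tuple \((L_j)\), and include its
coefficients in \(\F'\).

\smallskip\noindent\emph{The instance.}
For every triple \((i,\tau,\tau')\) over \(\K\), form the hypergraph of
\(\tau'\)-edges on \(\mathcal S_{i,\tau}\), and take the disjoint union.
Create a leaf for each edge and an intermediate vertex for each
non-isolated hypergraph vertex, with the incidence arcs and unit costs.
The construction takes time \(O(2^{A''pm/d})\) for an absolute constant
\(A''\).

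If \(\varphi\) is satisfiable, the \(k\) assignments \(u_j^X\) have common
pieces.
For the target \(\tau'\) given by these pieces, they span all \(t\)
possible edges.
Hence \(\OPT\le k\le p\,t^{1/p}\).
In particular, fewer than \(t\) leaves certify unsatisfiability.

If \(\varphi\) is unsatisfiable, all subsets of \(\mathcal S_{i,\tau}\) of
size at most \(T\) are expanding.
A solution of cost at most \(t=T\), with \(x\) intermediate vertices and
\(y\) leaves, then separates at most \(\Delta x+y\) leaves.
Hence \(\OPT\ge t/\Delta\).

The gap is at least \(t^{1-1/p}/(p\Delta)\).
Given an algorithm as in (ii), first choose \(d\) so large that the total
running time is \(O(2^{sm})\) for every fixed \(k\).
Then choose \(k\) so large that its ratio is smaller than the gap.
This contradicts ETH.
\end{proof}

For \(p=2\), part (ii) gives the square-root bound of
\citet[Section~4.4]{xu} with ETH in place of SPCH.
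Letting \(p\) grow shows that, under ETH, unit-cost PPI has no
\(O(t^{1-\varepsilon})\)-approximation for any fixed \(\varepsilon>0\),
even at depth two.

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph*{Summary}
Table~\ref{tab:summary} collects the bounds.
Under ETH, whether a ratio sublinear in the demand is attainable depends
on the cost model.
It is attainable on all DAGs with unit costs, and unattainable with
general costs already at depth two.

\begin{table}[ht]
\centering
\footnotesize
\caption{Approximation in terms of the demand \(t\).
Upper bounds hold in polynomial time.
Lower bounds assume ETH and hold against time \(f(t)|I|^{O(1)}\).}
\label{tab:summary}
\begin{tabularx}{\textwidth}{@{}X l l@{}}
\toprule
Class & Upper bound & Excluded ratio\\
\midrule
General costs; minimum \(t\)-union &
\(\lceil\varepsilon t\rceil\), any fixed \(\varepsilon>0\) & \(o(t)\)\\
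Unit costs &
\(O(t/\log t)\) & \(O(t^{1-\varepsilon})\), any fixed \(\varepsilon>0\)\\
Unit costs, depth two, leaf out-degree at most a fixed \(p\ge2\) &
\(O(t^{1-1/p})\) & \(o(t^{1-1/p})\)\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph*{Scope}
In the hard instances the demand is fixed while the input grows.
The results therefore do not give polynomial lower bounds in the number of
terminals.
The sets of Theorem~\ref{thm:gap} have size exponential in \(t\), and the
hash polynomials are shown to exist but are not written down.
Neither point affects the lower bounds, because each contradiction to ETH
uses one fixed choice of the parameters.

\paragraph*{Open problems}
Three questions remain.
\begin{enumerate}[leftmargin=6mm]
\item \emph{The hypothesis.}
Does Theorem~\ref{thm:main}(ii), for computable \(f\) and \(\alpha\),
follow from \(\mathrm{FPT}\ne\mathrm{W}[1]\)?
\item \emph{The exponent.}
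Does ratio \(\varepsilon t\) require time
\(|I|^{\Omega(1/\varepsilon)}\)?
We have not tried to optimize the constant \(15\).
\item \emph{Unit costs.}
Is the ratio \(O(t/\log t)\) optimal?
\end{enumerate}

\end{document}
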